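# How Fast Is Exact Segmented Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares estimator for segmented regression with $n$ samples, $d$ features and $k$ pieces is computed by a dynamic program that reads the regression error of every interval of the data. The best bound we know for general designs is $O(n^2(d^2+k))$, given by Acharya, Diakonikolas, Li and Schmidt. It charges one rank-one matrix update to each interval. We ask whether an interval really costs that much.

We show that it does not. For every design, singular or not, all interval fits can be listed in time $O(d)$ each, which is the time needed to write them down. The errors alone take time $O(d^{0.372})$ each with fast matrix multiplication. For polynomial regression on arbitrary distinct nodes, they take constant time each, **independently of the degree**. In particular, exact segmented regression has a combinatorial algorithm with running time $O(n^2(d+k))$. A reduction from clique detection shows that, under the combinatorial clique hypothesis, this is essentially optimal in all three parameters.

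## 1 Introduction

In *segmented regression*, an ordered sequence of samples is to be cut into $k$ intervals, each with its own linear model. The canonical estimator chooses the cuts that minimize the total squared error. It is a standard tool for locating structural breaks [BP03], and it has nearly optimal mean-squared error on arbitrary fixed designs [ADLS16].

The estimator is computed in two stages [BR69, BP03]. The first tabulates the least-squares error of all $\Theta(n^2)$ intervals. The second runs a dynamic program (DP) on this table in time $O(n^2k)$. Acharya, Diakonikolas, Li and Schmidt [ADLS16, Section 3] build the table with the Sherman–Morrison formula, at a cost of $O(d^2)$ per interval, and set singular Gram matrices aside. They record this as the fastest exact method known to them, and then design greedy algorithms that give up accuracy for speed.

We return to the table, which dominates the running time whenever $k<d^2$. Its entries are solutions of closely related regression problems. *What is the amortized cost of one entry?*

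One update per interval looks hard to beat, since an update touches a $d\times d$ matrix. However, the usual method extends each interval in only one direction. Every nonempty interval arises from two shorter ones, and using both removes the need to store any matrix. It suffices to know how the inverse Gram matrix acts on the two samples adjacent to the interval. For polynomial and lagged designs, even these two vectors can be replaced by a constant number of scalars.

## 2 Preliminaries

The input is a sequence of samples $(x_l,y_l)\in\mathbb R^d\times\mathbb R$ for $l\in[n]$, where $d\le n$. For an interval $I\subseteq[n]$, let
$$\mathrm{err}(I)=\min_{\theta\in\mathbb R^d}\sum_{l\in I}(y_l-x_l^T\theta)^2,$$
and let $\theta_I$ be the minimizer of least Euclidean norm. The *error table* lists $\mathrm{err}(I)$ for all intervals $I$.

*Exact segmented regression* asks for a partition of $[n]$ into at most $k$ intervals of minimum total error, together with that error. Given the table, the recursion
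$$A(j,m)=\min_{0\le i<j}\big(A(i,m-1)+\mathrm{err}(\{i+1,\dots,j\})\big)$$
solves it in time $O(n^2k)$. Here $A(0,m)=0$, and $A(j,0)=\infty$ for $j>0$. The *penalized* version, which charges a fixed price per piece, takes time $O(n^2)$ given the table.

In [ADLS16], the order of the samples is determined by a designated coordinate of $x_l$. Our algorithms apply after sorting, with cuts between tied samples forbidden. Our lower bound also holds in that formulation.

As in [ADLS16], time means the number of exact arithmetic operations and comparisons. We make no claims about bit complexity or floating-point stability. We write $\omega\in(2,3]$ for any constant such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. One may take $\omega=2.372$ [DWZ23].

### 2.1 Our Contributions

Our first result uses only inner products and vector additions.

**Theorem 1** (informal statement of Theorems 7 and 8). *For every design, the algorithm AllIntervals computes $\theta_I$ and $\mathrm{err}(I)$ for all intervals in time $O(n^2d)$. Hence exact segmented regression takes time $O(n^2(d+k))$.*

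The list of fits has $\Theta(n^2d)$ entries, so the first bound is optimal. The DP needs only the errors, and for two common kinds of design these are much cheaper.

**Theorem 2** (informal statement of Theorems 11 and 12). *For polynomial regression of any degree on distinct nodes, the error table can be computed in time $O(n^2)$. For regression on $d$ lags of a nondegenerate signal, including autoregression, it can be computed in time $O(n^2+nd^2)$.*

Exact piecewise polynomial regression therefore takes time $O(n^2k)$, and its penalized version takes time $O(n^2)$, with absolute constants. For general designs, the cost of an error can still be made smaller than the cost of reading one sample.

**Theorem 3** (informal statement of Theorem 15). *For every design, the error table can be computed in time $O(n^2d^{\omega-2})$.*

Finally, we show that both terms in Theorem 1 are needed by any combinatorial algorithm, whether or not it builds a table.

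**Theorem 4** (informal statement of Theorem 16). *Fix rationals $\alpha\in(0,1]$ and $\rho\in[0,1]$, and let $\epsilon>0$. Under the combinatorial clique hypothesis, no combinatorial algorithm solves exact segmented regression with $d=\Theta(n^\alpha)$ and $k=\Theta(n^\rho)$ in time $O\big((n^2(d+k))^{1-\epsilon}\big)$.*

### 2.2 Comparison to prior work

**Building the table.** Bai and Perron [BP03] fix a left endpoint and add samples one at a time, using recursive residuals [BDE75]. This is also the scheme of [ADLS16], and it remains the one described in recent software [KQ26]. Single updates can be made in time $O(d)$ for polynomials [EGK91] and for lagged designs [LMF78]. For recent exact methods in the polynomial case, see [VSW23]. The amortized costs per interval compare as follows.

| Design and output | One update per interval | This paper |
|---|---|---|
| Arbitrary; fit and error | $O(d^2)$ | $O(d)$ |
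| Arbitrary; error | $O(d^2)$ | $O(d^{\omega-2})$ |
| Polynomial; error | $O(d)$ | $O(1)$ |
| Lagged, $d\le\sqrt n$; error | $O(d)$ | $O(1)$ |

One can also process the updates for a fixed left endpoint in batches of $d$, in the spirit of look-ahead algorithms [SM10]. This spends $d^\omega$ operations on $d$ entries, a factor $d$ more than Theorem 3.

**Pruning and approximation.** Pruning [KFE12] skips much of the table on favorable inputs, but does not improve the worst case. Approximation schemes [GKS06, LSX21] and greedy merging [ADLS16, DLV20] have a better dependence on $n$, but do not return the least-squares partition. Our algorithms do, so the statistical guarantees for the exact DP in [ADLS16] apply unchanged.

**Borrowed tools.** The one-sample update below is classical [AS65, Mey73]. So are the Christoffel–Darboux formula [Sze39] and the device of splitting a lag vector in two ways [LMF78]. Our contribution is to combine them in a recursion over both endpoints that never stores a matrix. Section 5 uses recursive elimination of variables, a technique familiar from algebraic graph algorithms such as [Har09]. Section 6 takes from Kociumaka and Polak [KP23] the idea of letting two chains share a budget of hops. Their graphs have freely chosen edge weights, whereas ours must be regression errors.

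### 2.3 Mathematical Preliminaries

**Windows.** Add dummy samples with indices $0$ and $n+1$. Their values are arbitrary unless specified. For $0\le i<j\le n+1$, the *window* $W_{ij}$ is $\{i+1,\dots,j-1\}$, and its *neighbors* are $i$ and $j$. Every interval of $[n]$ is a window. For $j\ge i+2$,
$$W_{ij}=W_{i+1,j}\cup\{i+1\}=W_{i,j-1}\cup\{j-1\}.\tag{1}$$
In both expressions, a shorter window absorbs one of its neighbors and keeps the other.

For a window $W$, let $G=\sum_{l\in W}x_lx_l^T$. Let $G^+$ be its pseudoinverse, and let $\Pi$ be the orthogonal projector onto its kernel.

**Adding one sample.** We include a proof of the update formulas, since we need the singular case.

**Lemma 5.** *Let $W'=W\cup\{a\}$ with $a\notin W$, and let primes denote quantities of $W'$. Put*
$$g=G^+x_a,\qquad p=\Pi x_a,\qquad \beta=1+x_a^Tg,\qquad r=y_a-x_a^T\theta_W.$$
*Let $\kappa=g/\beta$ if $p=0$, and $\kappa=p/\|p\|^2$ otherwise. Then*
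$$\Pi'=\Pi-\kappa p^T,\qquad (G')^+=G^+-g\kappa^T-\kappa g^T+\beta\kappa\kappa^T,$$
$$\theta_{W'}=\theta_W+r\kappa,\qquad \mathrm{err}(W')=\mathrm{err}(W)+r^2(1-x_a^T\kappa).$$

*Proof.* Note that $\beta\ge1$. The range of $G'=G+x_ax_a^T$ is the orthogonal sum of the range of $G$ and the span of $p$. This gives the formula for $\Pi'$, and shows that $g$ and $\kappa$ lie in the range of $G'$.

Since $Gg=x_a-p$, we have $G'g=\beta x_a-p$. We also have $G'p=\|p\|^2x_a$. Hence $G'\kappa=x_a$ in both cases. Let $Z$ be the claimed expression for $(G')^+$. Then
$$G'Z=(\mathrm{Id}-\Pi+x_ag^T)-(\beta x_a-p)\kappa^T-x_ag^T+\beta x_a\kappa^T=\mathrm{Id}-\Pi'.$$
The columns of $Z$ lie in the range of $G'$, so $Z=(G')^+G'Z=(G')^+$.

Next, $G'(\theta_W+r\kappa)=G\theta_W+y_ax_a$. Thus $\theta_W+r\kappa$ solves the normal equations of $W'$. It lies in the range of $G'$, so it is the solution of least norm. Its loss is
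$$\mathrm{err}(W)+r^2\kappa^TG\kappa+r^2(1-x_a^T\kappa)^2.$$
Finally, $G'\kappa=x_a$ gives $\kappa^TG\kappa=x_a^T\kappa-(x_a^T\kappa)^2$, which yields the last formula. ∎

**Fast linear algebra.** The following fact is used only in Section 5.

**Fact 6** ([IMH82]). *Let $A$ be a matrix with $O(m)$ rows and columns. In time $O(m^\omega)$ one can find a maximal independent set of its columns, and a matrix $A^-$ with $AA^-A=A$.*

## 3 A simple algorithm for all interval fits

### 3.1 The algorithm

The *record* of a window $W$ consists of $\theta_W$, $\mathrm{err}(W)$, and the two vectors
$$g_b=G^+x_b,\qquad p_b=\Pi x_b$$
for each neighbor $b$. A record has size $O(d)$. The algorithm assembles each record from those of the two shorter windows in (1).

> **Algorithm 1: AllIntervals**
>
> For $j=1,\dots,n+1$:
>
> 1. For the empty window $W_{j-1,j}$, set $\theta=0$ and $\mathrm{err}=0$. For both neighbors $b$, set $g_b=0$ and $p_b=x_b$.
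> 2. For $i=j-2$ down to $0$, form the record of $W_{ij}$:
>    - take $\theta,\mathrm{err},g_j,p_j$ from Absorb$(W_{i+1,j},\,i+1,\,j)$;
>    - take $g_i,p_i$ from Absorb$(W_{i,j-1},\,j-1,\,i)$.
>
> **Absorb**$(W,a,b)$, where $a$ and $b$ are the neighbors of $W$:
>
> 1. Using $g=g_a$ and $p=p_a$ from the record of $W$, compute $\beta,r,\kappa$ as in Lemma 5.
> 2. Return $\theta_W+r\kappa$, $\ \mathrm{err}(W)+r^2(1-x_a^T\kappa)$, and
> $$g_b'=g_b-(\kappa^Tx_b)\,g_a+(\beta\,\kappa^Tx_b-g_a^Tx_b)\,\kappa,\qquad p_b'=p_b-(p_a^Tx_b)\,\kappa.$$

### 3.2 Runtime of AllIntervals

**Theorem 7.** *AllIntervals runs in time $O(n^2d)$ and working space $O(nd)$. Restricted to windows of at most $m$ samples, it runs in time $O(nmd)$.*

*Proof.* Each window needs at most two calls to Absorb, and each call performs a constant number of vector operations. Iteration $j$ reads only records from iterations $j-1$ and $j$. A record depends only on records of shorter windows, so long windows can be omitted. ∎

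### 3.3 Analysis of AllIntervals

**Theorem 8.** *AllIntervals computes every record correctly. Consequently, exact segmented regression can be solved in time $O(n^2(d+k))$ and space $O(n(d+k))$.*

*Proof.* We use induction on the length of the window. An empty window has $G^+=0$ and $\Pi=\mathrm{Id}$, as in Step 1.

The two vectors returned by Absorb are obtained by applying the matrix identities of Lemma 5 to $x_b$. Thus Absorb returns the fit and error of $W\cup\{a\}$, together with the correct vectors for the surviving neighbor $b$. By (1), both calls in Step 2 describe $W_{ij}$, and their surviving neighbors are $j$ and $i$. Together they supply the whole record.

Iteration $j$ produces the errors of all intervals ending at $j-1$. These are the entries needed for $A(j-1,\cdot)$, so the DP can run alongside without storing the table. ∎

## 4 Constant time per interval for structured designs

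In this section, all windows to which we apply the recursion have invertible Gram matrices. We first show that only one number per window requires vector arithmetic. We then obtain that number from the structure of the design.

### 4.1 Short records

We regress several response vectors on the same features. For a window $W$, a response vector $u=(u_0,\dots,u_{n+1})$ and any index $l$, define
$$r_l^u=u_l-x_l^TG^{-1}\sum_{m\in W}u_mx_m,\qquad E^u=\sum_{m\in W}(r_m^u)^2,$$
$$\lambda_l=x_l^TG^{-1}x_l,\qquad \phi_l=e_d^TG^{-1}x_l,$$
where $e_d$ is the last standard basis vector. Note that $E^y=\mathrm{err}(W)$.

Fix a list of at most three responses that includes $y$. The *short record* of $W$ contains $E^u$ for each listed response. It also contains $\lambda_b$, $\phi_b$ and each $r_b^u$ for both neighbors $b$. The *cross term* of $W_{ij}$ is
$$c_{ij}=x_i^TG^{-1}x_j.$$

**Lemma 9.** *The short record of $W_{ij}$ can be computed in time $O(1)$ from the short records and cross terms of $W_{i+1,j}$ and $W_{i,j-1}$.*

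*Proof.* Suppose that a window with neighbors $a,b$ and cross term $c$ absorbs $a$. In Lemma 5 we have $p=0$ and $\beta=1+\lambda_a$, so $(G')^{-1}=G^{-1}-gg^T/\beta$. Moreover, $x_b^Tg=c$ and $e_d^Tg=\phi_a$. With $\gamma=c/\beta$, the lemma gives
$$\lambda_b'=\lambda_b-\gamma c,\qquad \phi_b'=\phi_b-\gamma\phi_a,\qquad (r_b^u)'=r_b^u-\gamma r_a^u,\qquad (E^u)'=E^u+\frac{(r_a^u)^2}{\beta}.$$
Apply these formulas to both decompositions in (1). ∎

### 4.2 Piecewise polynomial regression

Let $x_l=(1,t_l,\dots,t_l^{d-1})$ with $t_1<\dots<t_n$. Choose dummy nodes $t_0<t_1$ and $t_{n+1}>t_n$. Every window of at least $d$ samples has an invertible Gram matrix.

We use two responses: $y$, and the first omitted power $u_l=t_l^d$. The Christoffel–Darboux formula then takes the following form.

**Lemma 10.** *If $W_{ij}$ has at least $d$ samples, then*
$$c_{ij}=\frac{r_i^u\phi_j-r_j^u\phi_i}{t_i-t_j}.$$

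*Proof.* Let $S$ be the shift matrix for which $t_lx_l=Sx_l+u_le_d$ for all $l$. Put
$$M=\sum_{l\in W_{ij}}t_lx_lx_l^T,\qquad \eta=G^{-1}\sum_{l\in W_{ij}}u_lx_l.$$
Then $M=SG+e_d\eta^TG$, so $S=MG^{-1}-e_d\eta^T$. Hence, for every $l$,
$$t_lx_l=MG^{-1}x_l+r_l^ue_d.$$
Take $l=i$ and multiply on the left by $x_j^TG^{-1}$:
$$t_ic_{ij}=x_j^TG^{-1}MG^{-1}x_i+r_i^u\phi_j.$$
The first term on the right is symmetric in $i$ and $j$. Exchange them and subtract. ∎

**Theorem 11.** *For all $d\le n$ and all distinct nodes, the error table for polynomials of degree less than $d$ can be computed in time $O(n^2)$, with an absolute constant.*

*Proof.* Windows of at most $d$ samples have error zero. By Lemma 10, a short record determines its own cross term. Lemma 9 therefore handles each window of more than $d$ samples in constant time. It remains to initialize the windows $W$ of exactly $d$ samples.

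For such a window and $l\in W$, let
$$\Omega(t)=\prod_{m\in W}(t-t_m),\qquad w_l=\frac1{\Omega'(t_l)},\qquad L_l(t)=\frac{w_l\,\Omega(t)}{t-t_l}.$$
Lagrange interpolation gives $(1,t,\dots,t^{d-1})=\sum_{l\in W}L_l(t)x_l$. Comparing the coefficients of $t^{d-1}$ gives $e_d=\sum_{l\in W}w_lx_l$.

The data matrix of $W$ is square and invertible. So for $l,m\in W$, the product $x_l^TG^{-1}x_m$ is $1$ if $l=m$ and $0$ otherwise. Also, the interpolant of $u$ is $t^d-\Omega(t)$. Thus $E^y=E^u=0$, and for each neighbor $b$,
$$\lambda_b=\sum_{l\in W}L_l(t_b)^2,\qquad \phi_b=\sum_{l\in W}w_lL_l(t_b),$$
$$r_b^u=\Omega(t_b),\qquad r_b^y=y_b-\sum_{l\in W}y_lL_l(t_b).$$
Given the weights $w_l$, these take time $O(d)$.

The weights of the first window take time $O(d^2)$. When the window drops $t_a$ and gains $t_b$, each surviving weight is multiplied by $(t_l-t_a)/(t_l-t_b)$, and the new weight is computed directly. Initialization therefore costs $O(d^2+nd)=O(n^2)$ in total. ∎

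### 4.3 Lagged designs

Now let $x_l=(s_l,\dots,s_{l+d-1})$ for a signal $s_1,\dots,s_{n+d-1}$. The responses $y_l$ are arbitrary. Autoregression is the case in which $y_l$ is the next value of the signal.

Put $z_l=(s_l,\dots,s_{l+d})$. We call the signal *nondegenerate* if any $d+1$ consecutive vectors among $z_1,\dots,z_{n-1}$ are linearly independent. A signal with a joint density is nondegenerate almost surely, because a Hankel determinant is a nonzero polynomial in its entries.

**Theorem 12.** *For a nondegenerate signal, the error table can be computed in time $O(n^2+nd^2)$.*

*Proof.* If $n\le d+1$, use AllIntervals. Otherwise extend the signal by zeros, which defines $x_0$ and $x_{n+1}$. We use the three responses $y_l$, $u_l=s_{l+d}$ and $v_l=s_{l-1}$. Then
$$z_l=(x_l,u_l)=(v_{l+1},x_{l+1}).$$

Let $W=W_{ij}$ have at least $d+1$ samples, with $j\le n$. Let $\widetilde W=W_{i+1,j+1}$, and mark its quantities with tildes. By nondegeneracy, $\Gamma=\sum_{l\in W}z_lz_l^T$ is positive definite. Its leading and trailing $d\times d$ submatrices are $G$ and $\widetilde G$. It follows that every window of at least $d+1$ samples has an invertible Gram matrix.

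The Schur complements of $G$ and $\widetilde G$ in $\Gamma$ are $E^u>0$ and $\widetilde E^v>0$. Inverting $\Gamma$ by blocks in these two ways gives
$$c_{ij}+\frac{r_i^u\,r_j^u}{E^u}\;=\;z_i^T\Gamma^{-1}z_j\;=\;c_{i+1,j+1}+\frac{\tilde r_{i+1}^v\,\tilde r_{j+1}^v}{\widetilde E^v}.\tag{2}$$

The algorithm has two preparatory steps, each taking time $O(nd^2)$. First, run AllIntervals for each response on the windows of at most $d+1$ samples. This gives their errors, and the short records for length $d+1$. Second, compute $c_{0j}$ for all $j\ge d+2$ by maintaining the inverse Gram matrix of a growing prefix.

Now process the lengths $d+1,d+2,\dots$ in order. Suppose the short records of the current length are known. The cross term of the leftmost window is known, and (2) gives the others from left to right in constant time each. Lemma 9 then gives the short records of the next length. These steps take time $O(n^2)$ in total. ∎

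## 5 Sublinear time per interval for arbitrary designs

For general designs, we divide the table into squares. Within a square of side $m$, only $2m$ samples enter or leave the regression. All but $2m$ variables can therefore be eliminated once for the whole square.

**Definition 13.** Let $m$ be a power of two. A *tile* of size $m$ consists of a nonnegative quadratic polynomial $Q(\theta)$ in at most $4m$ variables and two lists of $m$ samples each. Its *values* are
$$\min_\theta\big(Q(\theta)+F_s(\theta)+F'_t(\theta)\big),\qquad 1\le s,t\le m.$$
Here $F_s$ is the squared loss of the first $s$ samples of the first list, and $F'_t$ is defined likewise for the second list.

**Lemma 14.** *All values of a tile of size $m$ can be computed in time $O(m^\omega)$.*

*Proof.* A tile of size one takes constant time. For $m>1$, we first reduce the number of variables to at most $2m$.

Let $X$ be the matrix whose $2m$ rows are the feature vectors in the two lists. By Fact 6, we can permute its columns to get $X=[X_1\ X_2]$, where $X_1$ is a maximal independent set of columns. Then $X_2=X_1Z$ for $Z=X_1^-X_2$. Make the invertible substitution $u=\theta_1+Z\theta_2$, $v=\theta_2$. Since $X\theta=X_1u$, all the losses $F_s$ and $F'_t$ depend only on $u$, which has at most $2m$ coordinates.

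In the new variables, write
$$Q=v^TCv+2v^T(Bu+f)+Q_0(u)$$
with $C$ symmetric. Since $Q\ge0$, the matrix $C$ is positive semidefinite, and $Bu+f$ lies in its range for every $u$. If $Bu+f=Cz$, the minimum over $v$ is $Q_0(u)-z^TCz$. As $CC^-C=C$, this equals
$$\widetilde Q(u)=Q_0(u)-(Bu+f)^TC^-(Bu+f).$$
This is a nonnegative quadratic whose coefficients can be found in time $O(m^\omega)$. Replacing $Q$ by $\widetilde Q$ and $X$ by $X_1$ preserves all values of the tile.

Now split the values into four groups, according to whether $s\le m/2$ and whether $t\le m/2$. If $s\le m/2$, discard the second half of the first list. Otherwise add the loss of its first half to $\widetilde Q$, which is one matrix product, and keep its second half. Treat the second list in the same way.

This gives four tiles of size $m/2$, each in at most $2m=4(m/2)$ variables. The running time satisfies $T(m)=4T(m/2)+O(m^\omega)$. Since $\omega>2$, we get $T(m)=O(m^\omega)$. ∎

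**Theorem 15.** *For every design, the error table can be computed in time $O(n^2d^{\omega-2})$. Hence exact segmented regression takes time $O(n^2(d^{\omega-2}+k))$.*

*Proof.* Choose a power of two $m$ with $d\le m<2d$. Pad the data with zero samples and divide it into $O(n/m)$ blocks of length $m$. Compute the loss of each block as a quadratic polynomial, and take prefix sums of these polynomials. This costs $O((n/m)m^\omega)$.

Fix two distinct blocks. The errors of the intervals that begin in the earlier block and end in the later one are the values of a tile. Its first list is the earlier block reversed, and its second list is the later block. Its polynomial $Q$ is the loss of the blocks in between, obtained from the prefix sums in time $O(m^2)$. By Lemma 14, all pairs of blocks cost $O((n/m)^2m^\omega)=O(n^2d^{\omega-2})$.

It remains to treat the intervals inside a block of $m$ samples with at most $2m$ features. Keep only a maximal independent set of feature columns. This leaves at most $m$ features and changes no error within the block. The intervals with an endpoint in each half form a tile of size $m/2$ with $Q=0$. Then recurse on the two halves, down to single samples. The time satisfies $U(m)=2U(m/2)+O(m^\omega)$, so each block costs $O(m^\omega)$. ∎

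## 6 A matching conditional lower bound

The *combinatorial clique hypothesis* (see [ABV15]) states that, for every fixed $K\ge3$ and $\epsilon>0$, no combinatorial algorithm detects $K$-cliques in $V$-vertex graphs in time $O(V^{K-\epsilon})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. We read the hypothesis in the same machine model as the regression algorithm. The reduction itself is unconditional.

**Theorem 16.** *Fix rationals $\alpha\in(0,1]$ and $\rho\in[0,1]$. There is an integer $K\ge3$ with the following property. From any $V$-vertex graph one can construct, in time $O(nd)$, a segmented regression instance with $O(\log n)$-bit integer entries and*
$$d=\Theta(n^\alpha),\qquad k=\Theta(n^\rho),\qquad n^2(d+k)=\Theta(V^K).$$
*Its optimal error, known to within $1/4$, determines whether the graph has a $K$-clique.*

Theorem 4 follows immediately. For $\alpha=1$ and $\rho=0$, the proof gives $K=k=3$. In that regime, improving the exponent of Theorem 15 by any method would also improve the $O(V^\omega)$ bound for triangle detection.

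### 6.1 Encoding triangles by segments

Let $p_1,\dots,p_h$, $q_1,\dots,q_N$ and $w_1,\dots,w_N$ be points of $\mathbb Z^D$, with the $p_a$ distinct. Let the integer $B\ge1$ bound all squared distances between these points. Define
$$\Phi(a,i,j)=\|q_i-p_a\|^2+\|w_j-q_i\|^2+\|p_a-w_j\|^2.$$

**Lemma 17.** *One can construct an instance with $n=\Theta(h+N+D)$, $d=D+1$ and $k=h+2$, together with an integer $C$, such that the optimal error is within $0.03$ of $C-\max\Phi$. The construction takes time $O(nd)$, and its entries are integers bounded by a polynomial in $n$ and $B$.*

*Proof.* **The construction.** Consider the walk
$$p_1,\dots,p_h,\ q_1,\dots,q_N,\ w_1,\dots,w_N,\ p_1,\dots,p_h,$$
which has $\ell=2h+2N-1$ steps. Set $L=10\ell B$, $M=10\ell L$ and $H=10\ell M$. We use four kinds of samples, with features in $\mathbb R\times\mathbb R^D$.

| Kind | Features | Response |
|---|---|---|
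| Step with displacement $v$ | $(0,v)$ | $L$ |
| Anchor, for $m\in[D]$ | $(0,Le_m)$ | $0$ |
| Marker | $(1,0)$ | $\pm M$ |
| Guard | $(H,0)$ | $0$ or $H$ |

List the steps of the walk in order. Insert a marker before each of the first $h-1$ steps and after each of the last $h-1$ steps, with alternating signs.

Then expand each of the three steps $p_h\to q_1$, $q_N\to w_1$ and $w_N\to p_1$ into a *block*. A block consists of a guard, the step, all $D$ anchors, and a second guard. The guards of the middle block have response $H$, and the other guards have response $0$. Let
$$C=(h-1)M^2+(\ell-h+1)L^2.$$

**Errors of intervals.** Markers and guards use only the first feature, while steps and anchors use only the others. So $\mathrm{err}=\mathrm{err}_0+\mathrm{err}_1$, where the two terms are the errors of these separate regressions.

Suppose an interval contains one whole block and no part of another. Suppose it has $t$ steps, with displacements $v$ summing to $s$. Then
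$$\mathrm{err}_1=tL^2-s^T\Big(\mathrm{Id}+L^{-2}\sum_v vv^T\Big)^{-1}s.$$
For positive semidefinite $R$ we have $\mathrm{Id}-R\preceq(\mathrm{Id}+R)^{-1}\preceq\mathrm{Id}$. Both $s$ and each $v$ are differences of two of our points, so $L^{-2}\sum_v(v^Ts)^2\le\ell B^2/L^2\le0.01$. Therefore
$$tL^2-\|s\|^2\le\mathrm{err}_1\le tL^2-\|s\|^2+0.01.\tag{3}$$

For $\mathrm{err}_0$ there are three cases.

- An interval with guards from two blocks contains a middle guard and an outer guard. Hence $\mathrm{err}_0\ge H^2/2$.
- An interval with a middle guard and no outer guard contains no marker. Hence $\mathrm{err}_0=0$.
- Suppose an interval has no middle guard, $\mu$ markers and $g$ outer guards. The signs of its markers alternate, so $\mathrm{err}_0$ equals $\mu M^2$ minus a *saving*. The saving is $M^2/(\mu+gH^2)$ if $\mu$ is odd, and $0$ if $\mu$ is even.

Call a piece *guarded* if it contains a guard. In any partition, at most two guarded pieces contain markers. The guarded pieces therefore save at most $2M^2/H^2\le0.02$ in total. An unguarded piece saves $M^2$ if it has exactly one marker, and at most $M^2/3$ otherwise.

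**Canonical partitions.** Given $(a,i,j)$, make a piece from each of the first $a-1$ marker–step pairs and each of the last $h-a$ step–marker pairs. Cut the remaining samples where the walk visits $q_i$ and $w_j$, keeping the blocks intact. This gives $h+2$ pieces.

The pairs have error zero, because their displacements are nonzero. The other three pieces contain $h-1$ markers and $\ell-h+1$ steps in total. Their displacements are $q_i-p_a$, $w_j-q_i$ and $p_a-w_j$. By the bounds above, the total error is within $0.03$ of $C-\Phi(a,i,j)$.

**Optimal partitions.** An optimal partition thus has error at most
$$C+0.03<(h-0.9)M^2<H^2/2.$$
So no piece contains guards from two blocks. Hence at least three pieces are guarded, and at most $h-1$ are unguarded.

The sum of $\mathrm{err}_0$ over the pieces is $2(h-1)M^2$ minus the savings. Unless there are exactly $h-1$ unguarded pieces, each with exactly one marker, this sum is at least $(h-1/3)M^2-0.02$, which is too large. It follows that exactly three pieces are guarded, and each contains one whole block and no part of another.

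Every unguarded piece contains a marker, so it lies before the first block or after the last. Say $a-1$ of them lie before and $h-a$ lie after. Those before contain at most $a-1$ steps, with equality only if they cover exactly the first $a-1$ pairs. Likewise, those after contain at most $h-a$ steps, with equality only if they cover exactly the last $h-a$ pairs.

If either inequality is strict, the guarded pieces contain at least $\ell-h+2$ steps. By (3), the total error is then at least $C+L^2-3B-0.02>C+0.03$, a contradiction.

Thus the three guarded pieces are those of a canonical partition. The other pieces of that canonical partition have error zero, so it is optimal too. ∎

### 6.2 Reduction from clique detection

*Proof of Theorem 16.* Choose a positive integer $\tau$ such that $\alpha\tau$ and $\rho\tau$ are integers. Set
$$\tau'=\tau\max(\alpha,\rho),\qquad K=2\tau+\tau',\qquad N=V^\tau,\qquad h=V^{\rho\tau}.$$
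We index the points $p_S$ by tuples of $\rho\tau$ vertices, and the points $q_T$ and $w_U$ by tuples of $\tau$ vertices. We first arrange that the minimum of
$$\Psi=\langle p_S,q_T\rangle+\langle q_T,w_U\rangle+\langle w_U,p_S\rangle$$
reveals whether there is a $K$-clique.

Let $\bar A$ be the $0/1$ matrix that marks pairs of equal or nonadjacent vertices. For a tuple $S$, let $\chi_S\in\mathbb Z^V$ count the occurrences of each vertex. Let $\nu_S=0$ if $S$ is a clique of distinct vertices, and $\nu_S=1$ otherwise. Define
$$f(S)=(\chi_S,\nu_S,1),\qquad g(S)=(\bar A\chi_S,1,\nu_S).$$
Then $\langle f(S),g(T)\rangle$ is a nonnegative integer. It vanishes exactly when the concatenation $ST$ is a clique.

*Case $\rho\ge\alpha$.* Take
$$p_S=(f(S),0,g(S)),\qquad q_T=(g(T),f(T),0),\qquad w_U=(0,g(U),f(U)).$$
Then $\min\Psi=0$ if and only if there is a $K$-clique. Append zero coordinates to make the dimension $\Theta(V^{\alpha\tau})$.

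*Case $\rho<\alpha$.* Let $\xi(T)$ be the indicator vector of the $\tau'$-tuples $R$ for which $TR$ is a clique. Take
$$p_S=0,\qquad q_T=\big((V^{\tau'}+1)f(T),\,-\xi(T)\big),\qquad w_U=\big(g(U),\,\xi(U)\big).$$
Now $\Psi<0$ exactly when $TU$ is a clique and some $R$ makes both $TR$ and $UR$ cliques. So $\min\Psi<0$ if and only if there is a $K$-clique. The dimension is again $\Theta(V^{\alpha\tau})$.

Coordinates that are nonzero in only one of the three lists do not affect $\Psi$. Use one such coordinate to make the $p_S$ distinct. Use $O(\log V)$ more to give all points within each list the same squared norm. This is possible because every power of two is a sum of at most two squares, so the binary expansion writes each deficit as a sum of $O(\log V)$ squares. After this padding, $\Phi$ equals a known constant minus $2\Psi$.

Lemma 17 now gives an instance with $n=\Theta(V^\tau)$, $d=\Theta(V^{\alpha\tau})$ and $k=V^{\rho\tau}+2$. All tuples have constant length, so the construction takes time $O(nd)$. Rounding an estimate of the optimal error recovers the integer $\max\Phi$, and hence $\min\Psi$. ∎

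The theorem also holds when the order must be given by a regressor, as in [ADLS16]. Replace sample $l$ by the two samples $((l,x_l),y_l)$ and $((l,-x_l),-y_l)$. They share their first coordinate, so they always lie in the same piece. Their joint loss at $(\theta_0,\theta)$ is $2l^2\theta_0^2+2(y_l-x_l^T\theta)^2$. Thus $\theta_0=0$ is optimal on every piece, and the error of every partition is exactly doubled.
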